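# The Price of Dropping Diminishing Returns: A Tight 4/9-Approximation for Constrained Integer Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

On integer and continuous domains, submodularity is weaker than the diminishing returns (DR) property. The difference does not affect the best approximation ratio for monotone maximization under a budget, nor for non-monotone maximization over a box. For non-monotone maximization under a budget, no constant ratio appears to be known without DR. In this work, we show that the optimal ratio is exactly $4/9$. We first prove a comparison inequality for the Generalized Multilinear Extension of Sahin et al. (2020). It yields a $(4/9-\varepsilon)$-approximation under any fixed number of knapsack constraints, or under a matroid constraint on the support. We then show that any better constant requires exponentially many value queries, already with three levels per variable and a single cardinality constraint.

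## 1. Introduction

Many allocation problems ask how much of each item to use, and their objectives are often submodular on the integer lattice. Examples include budget allocation (Soma et al., 2014) and revenue maximization with discrete assignments (Soma & Yoshida, 2017). Submodularity restricts only the interaction between different variables. Along one variable the objective may have thresholds, dips and convex stretches, all of which DR excludes.

Two basic maximization problems can be solved without DR at no loss. For monotone objectives under a budget, the optimal ratio $1-1/e$ is attainable on integer domains (Soma et al., 2014) and, up to $\varepsilon$, on continuous ones (Feldman & Karbasi, 2020). For non-monotone objectives over a box, the optimal ratio $1/2$ is attainable (Niazadeh et al., 2020). For non-monotone objectives *under constraints*, all constant-factor guarantees that we know assume DR. The best of them is the recent $2\sqrt3-3\approx0.464$ of Aggarwal & Du (2026).

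Sahin et al. (2020) introduced the *Generalized Multilinear Extension* (GME) for variational inference. They observed that averaging an integer submodular function over independent categorical variables gives a DR-submodular function, even if the original function lacks DR. We use this observation to settle the remaining case in Figure 1.

Our contributions are:

1. **A comparison inequality.** We compare the GME at an explicitly shrunken point with the value of any integer solution, up to a linear term that can be estimated from samples (Proposition 2).
2. **An algorithm.** We obtain the ratio $4/9-\varepsilon$ under knapsack or matroid constraints, and extend it to continuous variables (Propositions 4 and 5).
3. **A matching bound.** We prove that $4/9$ is optimal in the value oracle model (Proposition 6). Since $4/9<2\sqrt3-3$, it follows from the result of Aggarwal & Du that dropping DR makes the problem strictly harder.

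| | Monotone, budget | Non-monotone, box | Non-monotone, budget |
|---|---|---|---|
| With DR | $1-1/e$ | $1/2$ | at least $0.464$ |
| Without DR | $1-1/e$ | $1/2$ | **exactly $4/9$ (this work)** |

*Figure 1. Best ratios attainable with polynomially many queries, up to $\varepsilon$.*

## 2. Problem Setting

Let $\mathcal X=\prod_{i=1}^n\{0,\dots,k_i-1\}$ with all $k_i\le k$. A function $f:\mathcal X\to\mathbb R_{\ge0}$ is *integer submodular* if
$$f(x)+f(x')\ge f(x\vee x')+f(x\wedge x')\qquad\text{for all }x,x'\in\mathcal X.$$
Equivalently, each increment
$$\Delta_{ij}(x_{-i})=f(j,x_{-i})-f(j-1,x_{-i})$$
is non-increasing in the other variables $x_{-i}$. DR would also require it to be non-increasing in $j$. We assume neither DR nor monotonicity.

We access $f$ through a value oracle and consider two kinds of constraints.

- *Knapsack constraints.* We require $c_l(x):=\sum_i c_{li}(x_i)\le1$ for $l=1,\dots,d$. Here $d$ is fixed, and each $c_{li}$ is any non-decreasing function with $c_{li}(0)=0$. This includes the cardinality constraint $\sum_i x_i\le B$.
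- *A matroid constraint.* The support $\{i:x_i>0\}$ must be independent in a matroid given by an independence oracle.

Let $\mathrm{OPT}$ be the optimal value. Polynomial time means polynomial in $n$, $k$ and the size of the constraints. A dependence on $k$ rather than $\log k$ is unavoidable, because every function of one variable is submodular.

We delete every level $j$ of variable $i$ for which $j\mathbf e_i$ is infeasible. Non-negativity and submodularity give
$$f(x+x')\le f(x)+f(x')\quad\text{if }x,x'\text{ have disjoint supports}.\tag{1}$$
Hence $M:=n\max_{i,j}f(j\mathbf e_i)$ satisfies $\max f\le M\le n\,\mathrm{OPT}$. We may assume $M>0$.

## 3. The Generalized Multilinear Extension in Tail Coordinates

Let $E=\{(i,j):1\le j<k_i\}$ and $N=|E|$. Following Bach (2019), we describe categorical distributions by their tail probabilities, which range over
$$\mathcal D=\{u\in\mathbb R^E:\ 1\ge u_{i1}\ge\dots\ge u_{i,k_i-1}\ge0\text{ for all }i\}.$$
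We write $X\sim u$ if the $X_i$ are independent and $\Pr[X_i\ge j]=u_{ij}$. The GME is the polynomial
$$F(u)=\mathbb E_{X\sim u}f(X).$$
We identify $x\in\mathcal X$ with the 0/1 vector $(\mathbf 1[x_i\ge j])_{ij}\in\mathcal D$, so that $F(x)=f(x)$.

The next proposition is the observation of Sahin et al. (2020), adapted to these coordinates.

**Proposition 1.** *We have $\partial_{ij}F(u)=\mathbb E_{X\sim u}\Delta_{ij}(X_{-i})$. If $u\le v$ in $\mathcal D$, then $\nabla F(u)\ge\nabla F(v)$ and*
$$\langle\nabla F(v),v-u\rangle\le F(v)-F(u)\le\langle\nabla F(u),v-u\rangle.\tag{2}$$

*Proof.* Take expectations in
$$f(X)=f(0,X_{-i})+\sum_j\mathbf 1[X_i\ge j]\,\Delta_{ij}(X_{-i}).$$
Independence gives the formula for the derivative. If $u\le v$, using the same uniform random number for both copies of each variable couples $X\sim u$ and $X'\sim v$ with $X\le X'$. Then $\Delta_{ij}(X_{-i})\ge\Delta_{ij}(X'_{-i})$, so $\nabla F(u)\ge\nabla F(v)$. Integrating the gradient along the segment from $u$ to $v$ gives (2). ∎

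In particular, $F$ is concave along non-negative directions within $\mathcal D$.

### 3.1. On the Relation with DR-Submodular Maximization

Guarantees for non-monotone DR-submodular maximization require the objective to be non-negative and DR-submodular on an entire box. The GME need not have these properties outside $\mathcal D$. For example, if $n=1$ and $(f(0),f(1),f(2))=(0,1,0)$, then $F(u)=u_{11}-u_{12}$. Those guarantees therefore do not transfer. This one-variable function will also drive the hardness result in Section 7.

## 4. A Comparison Inequality

A fractional point $p\in\mathcal D$ may have small value even when it is an average of good solutions. Our constraints allow us to decrease $p$, which raises a question:

*Is there one way of shrinking $p$ that works for every objective?*

We use the coordinatewise map
$$\varphi(s)=\min\Big\{s,\frac{1+4s}{9}\Big\}.$$
It is non-decreasing, so $y:=\varphi(p)$ lies in $\mathcal D$ and satisfies $y\le p$. The analysis uses three further objects.

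**Threshold points.** For $s>0$, define $z^s\in\mathcal D$ by $z^s_e=\mathbf 1[p_e\ge s]$. Let $\tau$ be uniform on $(0,1/5)$, and put
$$r_e=\Pr[\tau\le p_e]=\min\{1,5p_e\}.$$
Note that $9y_e=4p_e+r_e$.

**A flow towards $y$.** For $t\ge0$, let $\gamma_e(t)=\exp(-t/y_e)$, with $\gamma_e\equiv0$ if $y_e=0$. For $\omega\in\mathcal D$, set
$$u_e(t,\omega)=y_e(1-\gamma_e(t))+\gamma_e(t)\,\omega_e.\tag{3}$$
This number lies in $[0,1]$. Both $\exp(-t/s)$ and $s(1-\exp(-t/s))=\int_0^t\exp(-v/s)\,dv$ are non-decreasing in $s$. Hence $u_{ij}(t,\omega)$ is non-increasing in $j$, and $u(t,\omega)\in\mathcal D$.

**A search direction.** Fix $e\in E$. Independently of $\tau$, draw $\xi\sim\mathrm{Exp}(1)$ and a coin with success probability $y_e$. Let $W=z^\tau$ if the coin succeeds and $\tau\le p_e$, and let $W=0$ otherwise. Define
$$g_e(p)=\mathbb E\big[\partial_eF\big(u(y_e\xi,W)\big)\big].\tag{4}$$

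**Proposition 2.** *For every $p\in\mathcal D$ and every $o\in\mathcal X$,*
$$F(\varphi(p))\ \ge\ \frac49\Big(f(o)+f(0)-\langle g(p),o-p\rangle\Big).\tag{5}$$

*Proof.* **Step 0: zero coordinates.** If $p_e=0$, then $g_e(p)=\partial_eF(0)$. Let $o'\in\mathcal D$ be obtained from $o$ by setting these coordinates to zero. Proposition 1 gives
$$f(o)\le f(o')+\sum_{e:\,p_e=0}o_e\,g_e(p).$$
It therefore suffices to prove (5) for $o'$ on the smaller box in which these levels are deleted. So assume that all $p_e>0$.

**Step 1: a potential.** Let $K_t(\omega)=F(u(t,\omega))$ and
$$\Psi(t)=4K_t(0)+4K_t(o)+\mathbb E\,K_t(z^\tau).$$
Since $u(0,\omega)=\omega$, $u(t,\omega)\to y$ and $f\ge0$, we have
$$\Psi(0)\ge4f(0)+4f(o),\qquad\lim_{t\to\infty}\Psi(t)=9F(y).\tag{6}$$

The derivatives of $K_t$ are $\partial_eK_t(\omega)=\gamma_e(t)\,\partial_eF(u(t,\omega))$. Thus $K_t$ also has a non-increasing gradient on $\mathcal D$ and satisfies (2). Differentiating (3) in $t$ gives
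$$\frac d{dt}K_t(\omega)=\sum_e\Big(1-\frac{\omega_e}{y_e}\Big)\partial_eK_t(\omega).\tag{7}$$

Fix $t$, write $K=K_t$, and define
$$A_e=\partial_eK(0),\qquad C_e=\partial_eK(z^{p_e}),$$
$$L_e=\mathbb E\big[\mathbf 1[\tau\le p_e]\,\partial_eK(z^\tau)\big],\qquad H_e=\mathbb E\big[\mathbf 1[\tau>p_e]\,\partial_eK(z^\tau)\big].$$
The point $z^s$ decreases with $s$. Hence
$$A_e\ge C_e,\qquad L_e\le r_eC_e,\qquad H_e\ge(1-r_e)C_e.\tag{8}$$

**Step 2: the term containing $o$.** Write $1-o_e/y_e=(1-o_e)-o_e(1/y_e-1)$ in (7). Apply (2) to $o\le\mathbf 1$, where $\mathbf 1$ is the all-ones vector of $\mathcal D$, and use $\partial_eK(o)\le A_e$. This gives
$$\frac d{dt}K_t(o)\ge K(\mathbf 1)-K(o)-\sum_eo_e\Big(\frac1{y_e}-1\Big)A_e.\tag{9}$$

For $z=z^\tau$, three more applications of (2) give
$$
\begin{aligned}
K(o)-K(o\wedge z)&\le\sum_{e:\,z_e=0}o_eA_e,\\
K(z)-K(o\wedge z)&\ge\sum_{e:\,z_e=1}(1-o_e)\,\partial_eK(z),\\
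K(\mathbf 1)-K(z)&\ge\sum_{e:\,z_e=0}C_e.
\end{aligned}
$$
For the last line, switch on the missing coordinates in decreasing order of $p_e$, treating equal values as one group. The step that switches on $e$ ends at $z^{p_e}$, and we use the left inequality of (2) for that step.

Add the last two lines, subtract the first, and average over $\tau$:
$$K(\mathbf 1)-K(o)\ge\sum_e\Big[(1-o_e)L_e+(1-r_e)(C_e-o_eA_e)\Big].\tag{10}$$

**Step 3: one coordinate at a time.** By (7), (9) and (10), $\Psi'(t)\ge\sum_e\ell_e(o_e)$. With the index $e$ dropped,
$$\ell(s)=4A+4\Big[(1-s)L+(1-r)(C-sA)-s\Big(\frac1y-1\Big)A\Big]+H-\Big(\frac1y-1\Big)L.$$
This function is affine in $s$, with slope $-4[L+(1/y-r)A]$. We claim that $\ell(p)\ge0$. Collecting terms gives
$$\ell(p)=\alpha A+4(1-r)C+H-\beta L,$$
where $\alpha=4(1+pr-p/y)$ and $\beta=1/y-5+4p$. There are two cases.

- If $p\le1/5$, then $y=p$ and $r=5p$. Hence $\alpha=20p^2$ and $\beta=(1-p)(1-4p)/p$.
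- If $p\ge1/5$, then $y=(1+4p)/9$ and $r=1$. Hence $\alpha=\beta=4(1-2p)^2/(1+4p)$.

In both cases $\alpha,\beta\ge0$ and $\alpha+5(1-r)-\beta r=0$. By (8),
$$\ell(p)\ge\big(\alpha+5(1-r)-\beta r\big)C=0.$$
Consequently,
$$\Psi'(t)\ge-4\sum_e(o_e-p_e)\Big[L_e+\Big(\frac1{y_e}-r_e\Big)A_e\Big].\tag{11}$$

**Step 4: integration.** In (4), the time $y_e\xi$ has density $\gamma_e(t)/y_e$, and the branch $W=0$ is taken with probability $1-y_er_e$. Therefore
$$g_e(p)=\int_0^\infty\Big[L_e(t)+\Big(\frac1{y_e}-r_e\Big)A_e(t)\Big]dt.$$
Integrating (11) and using (6) proves (5). ∎

Two remarks on Proposition 2 follow.

1. If a random solution $O$ has tail marginals $p$ and arbitrary correlations, averaging (5) gives $F(\varphi(p))\ge\frac49\mathbb Ef(O)$.
2. The direction $g(p)$ does not depend on $o$. This is what turns the inequality into an algorithm.

## 5. Algorithms for Constrained Maximization

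Call a polytope $P\subseteq\mathcal D$ *down-closed* if $u\in\mathcal D$ and $u\le p\in P$ imply $u\in P$. By Proposition 2, it is enough to find $p\in P$ for which $\langle g(p),o-p\rangle$ is small. Online gradient ascent (Zinkevich, 2003) does this on average, without knowing $o$.

### 5.1. The Ascend-and-Shrink Algorithm

> **Algorithm 1.** Ascend-and-Shrink
>
> **Input:** $f$, a down-closed polytope $P$, and a number of iterations $T$.
>
> 1. Set $p^1=0$ and $\eta=1/(M\sqrt T)$.
> 2. For $s=1,\dots,T$:
>    - For each $e=(i,j)$, sample $\xi$ and $W$ as in (4) for $p=p^s$. Draw $X\sim u(y_e\xi,W)$ and set $\hat g^s_e=\Delta_{ij}(X_{-i})$.
>    - Let $p^{s+1}$ be the Euclidean projection of $p^s+\eta\hat g^s$ onto $P$.
>
> **Output:** $y=\varphi(p^s)$ for a uniformly random $s\in\{1,\dots,T\}$.

Proofs not given in the main text are in Appendix A.

**Proposition 3.** *Algorithm 1 makes $2NT$ value queries and returns $y\in P$ such that, for every integer point $o\in P$,*
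$$\mathbb EF(y)\ge\frac49\Big(f(o)-\frac{NM}{\sqrt T}\Big).$$

For $T=\lceil(nN/\varepsilon)^2\rceil$, we have $NM/\sqrt T\le\varepsilon\,\mathrm{OPT}$. The polytopes we use have polynomial-time separation oracles, so each projection is a tractable convex program (Grötschel et al., 1988). As usual, we describe the algorithm in exact arithmetic.

### 5.2. Rounding

Under a matroid constraint we round the support first and then draw the levels. Under knapsack constraints we enumerate the most expensive variables of an optimum and round independently. This gives the main positive result.

**Proposition 4.** *Fix $\varepsilon>0$ and $d$. Let $f$ be non-negative and integer submodular. Under $d$ knapsack constraints, or under a matroid constraint, a randomized polynomial-time algorithm finds a feasible $X$ with*
$$\mathbb Ef(X)\ge(4/9-\varepsilon)\,\mathrm{OPT}.$$
*In the matroid case, the running time is also polynomial in $1/\varepsilon$.*

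## 6. Extension to Continuous Variables

A submodular function on a real box stays submodular on every grid. Discretization therefore needs no concavity assumption.

**Proposition 5.** *Fix $\varepsilon>0$ and $d$. Let $f:[0,1]^n\to\mathbb R_{\ge0}$ be submodular and $\Lambda$-Lipschitz in $\ell_\infty$. Under $d$ linear packing constraints, and for any $\zeta>0$, a feasible point of expected value at least $(4/9-\varepsilon)\mathrm{OPT}-\zeta$ can be found in time polynomial in the input size and $\Lambda/\zeta$.*

*Proof.* Use the grid of spacing $1/(k-1)$ with $k=2+\lceil\Lambda/\zeta\rceil$. Rounding an optimum down preserves feasibility and loses at most $\zeta$. Apply Proposition 4 on the grid. ∎

## 7. A Matching Hardness Result

*Can any efficient algorithm do better than $4/9$?*

**Proposition 6.** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for infinitely many $n$. No randomized algorithm making at most $\exp(cn)$ value queries has expected approximation ratio $4/9+\varepsilon$ for non-negative submodular functions on $\{0,1,2\}^n$ subject to $\sum_ix_i\le B$.*

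*The same holds for the constraint $|\{i:x_i>0\}|\le B$. It also holds on the domain $[0,2]^n$, with an $\ell_\infty$-Lipschitz constant depending only on $\varepsilon$.*

### 7.1. The Construction

Fix a large even integer $m$ and let $q\to\infty$. There are $mq$ *control* variables and $m^3q$ *item* variables. The budget is $B=(m^2+2m)q$. Split each of the two classes uniformly at random into $m$ equal groups, indexed by $h\in\mathbb Z_m$.

For $x\in[0,2]^n$, let $\sigma(x)=(a,b,v)\in[0,1]^{3m}$, where

- $a_h$ is the average of $\min\{x_i,1\}$ over control group $h$;
- $b_h$ is the average of $\max\{x_i-1,0\}$ over control group $h$;
- $v_h$ is the average of $\min\{x_i,1\}$ over item group $h$.

Always $b\le a$. Define
$$\Phi(a,b,v)=2\sum_h(1-a_h)v_h+\frac2m\sum_h(a_h-b_h)+\frac6m\sum_hb_h(1-b_{h+m/2}).$$
The first term favors controls at level 0, and the last is a cut function on level 2. The middle term rewards level 1 exactly. It is the function from Section 3.1.

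Let $S$ be the linear map that replaces every entry of $a$, $b$ and $v$ by the respective mean $\bar a$, $\bar b$ or $\bar v$. The vector $S\sigma(x)$ does not depend on the partition. We hide the partition by the smoothing method of Vondrák (2013).

**Proposition 7.** *There are $\rho>0$ and a smooth function $\widehat\Phi:\mathbb R^{3m}\to\mathbb R$, depending only on $m$, such that all second partial derivatives of $\widehat\Phi$ are non-positive. Moreover, for $\sigma=(a,b,v)\in[0,1]^{3m}$ with $b\le a$:*

1. *$\widehat\Phi(\sigma)\ge0$.*
2. *If $\|\sigma-S\sigma\|_2\le\rho$, then $\widehat\Phi(\sigma)=\widehat\Phi(S\sigma)\le\Phi(S\sigma)+1/m$.*
3. *If $\|\sigma-S\sigma\|_2\ge1/2$, then $\widehat\Phi(\sigma)\ge\Phi(\sigma)$.*

### 7.2. Proof of Proposition 6

Set $f(x)=\widehat\Phi(\sigma(x))$. The map $\sigma$ is a sum of non-decreasing vector functions of single variables. A mixed difference of $f$ in two distinct variables is therefore an integral of the Hessian of $\widehat\Phi$ against two non-negative vectors, so it is non-positive. Thus $f$ is submodular. It is non-negative, and its maximum and Lipschitz constant are bounded in terms of $m$.

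**A good solution exists.** Put control group $0$ at level 0, control groups $1,\dots,m/2-1$ at level 1, and the other control groups at level 2. Put item group $0$ at level 1 and all other items at level 0. This point is feasible for both versions of the constraint. It has $v_0-\bar v=1-1/m\ge1/2$, so
$$\mathrm{OPT}\ge2+\Big(1-\frac2m\Big)+3=6-\frac2m.$$

**Solutions that ignore the partition are poor.** Let $f_0(x)=\widehat\Phi(S\sigma(x))$. Under either constraint, a feasible $x$ satisfies $m\bar v\le B/(m^2q)=1+2/m$. Hence
$$
\begin{aligned}
f_0(x)&\le2(1-\bar a)\,m\bar v+2(\bar a-\bar b)+6\bar b(1-\bar b)+\frac1m\\
&\le2+4\bar b-6\bar b^2+\frac5m\ \le\ \frac83+\frac5m.
\end{aligned}
$$

**Queries do not reveal the partition.** Fix $x$. Hoeffding's inequality for sampling without replacement (Hoeffding, 1963), applied to each of the $3m$ averages, gives
$$\Pr[f(x)\ne f_0(x)]\le\Pr\big[\|\sigma(x)-S\sigma(x)\|_2>\rho\big]\le6m\exp\Big(-\frac{2q\rho^2}{3m}\Big).$$

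Fix the algorithm's random choices and run it on $f_0$. This determines its queries and its output, independently of the partition. Recall that $n=(m+m^3)q$. If there are at most $\exp(cn)$ queries and $c$ is small enough, a union bound shows that $f=f_0$ at all these points with probability $1-o(1)$. In that event the run on $f$ is identical.

Now average over the random choices. For some partition, the expected value of the output is at most $8/3+5/m+o(1)$. The approximation ratio is therefore at most
$$\frac{8/3+5/m+o(1)}{6-2/m},$$
which is below $4/9+\varepsilon$ for large $m$ and $q$. ∎

## 8. Related Work

**Maximization without DR.** Gottschalk & Peis (2015) and Bian et al. (2017) obtain the ratio $1/3$ over integer and continuous boxes. Niazadeh et al. (2020) improve it to $1/2$. Soma et al. (2014), Soma & Yoshida (2018) and Feldman & Karbasi (2020) treat budgets for monotone objectives. Bach (2019) uses tail coordinates with a comonotone coupling for minimization. The independent coupling used here, and its DR property, are those of Sahin et al. (2020).

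**Constrained maximization with DR.** The ratios $1/e$ (Feldman et al., 2011) and $0.401$ (Buchbinder & Feldman, 2024) preceded the $2\sqrt3-3$ of Aggarwal & Du (2026). We claim no improvement for DR objectives, and none of our proofs relies on these results. Reducing approximation to a linear inequality and then applying online gradient methods is an established approach (Zhang et al., 2022; Pedramfar & Aggarwal, 2024; Aggarwal & Lu, 2026). The weights $4:4:1$ in our potential come from the biased double greedy guarantee, in the form used by Buchbinder & Feldman (2024). The new ingredients are the flow (3), which stays in $\mathcal D$, and the map $\varphi$ that balances Step 3. Our knapsack rounding follows the enumerate-and-sample approach of Kulik et al. (2013).

**Hardness.** The hidden cut is due to Feige et al. (2011), and the general symmetry gap method to Vondrák (2013). Oveis Gharan & Vondrák (2011) combined a cut with terms that a few control elements can switch off, and obtained the bound $0.478$ for matroids. Qi (2022) extended it to cardinality constraints, and Feldman & Kuhnle (2026) strengthened the matroid bound. Our instance places these two mechanisms on different levels of the same variables and rewards the level between them.

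## 9. Conclusion

We determined the approximability of non-negative submodular maximization without diminishing returns, under knapsack constraints and under a matroid constraint on the support. The Generalized Multilinear Extension restores enough concavity to reach $4/9$. Three levels per variable already rule out any larger constant.

## References

- Aggarwal, V. and Du, D. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072, 2026.
- Aggarwal, V. and Lu, Y. Online non-monotone DR-submodular maximization beyond $1/e$ with feasible gradient queries. arXiv:2609.02145, 2026.
- Bach, F. Submodular functions: from discrete to continuous domains. *Math. Program.*, 2019.
- Bian, A., Mirzasoleiman, B., Buhmann, J. and Krause, A. Guaranteed non-convex optimization: submodular maximization over continuous domains. *AISTATS*, 2017.
- Buchbinder, N. and Feldman, M. Constrained submodular maximization via new bounds for DR-submodular functions. *STOC*, 2024.
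- Calinescu, G., Chekuri, C., Pál, M. and Vondrák, J. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.
- Feige, U., Mirrokni, V. and Vondrák, J. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 2011.
- Feldman, M. and Karbasi, A. Continuous submodular maximization: beyond DR-submodularity. *NeurIPS*, 2020.
- Feldman, M. and Kuhnle, A. Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387, 2026.
- Feldman, M., Naor, J. and Schwartz, R. A unified continuous greedy algorithm for submodular maximization. *FOCS*, 2011.
- Gottschalk, C. and Peis, B. Submodular function maximization on the bounded integer lattice. *WAOA*, 2015.
- Grötschel, M., Lovász, L. and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
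- Kulik, A., Shachnai, H. and Tamir, T. Approximations for monotone and nonmonotone submodular maximization with knapsack constraints. *Math. Oper. Res.*, 2013.
- Niazadeh, R., Roughgarden, T. and Wang, J. Optimal algorithms for continuous non-monotone submodular and DR-submodular maximization. *JMLR*, 2020.
- Oveis Gharan, S. and Vondrák, J. Submodular maximization by simulated annealing. *SODA*, 2011.
- Pedramfar, M. and Aggarwal, V. From linear to linearizable optimization. *NeurIPS*, 2024.
- Qi, B. On maximizing sums of non-monotone submodular and linear functions. *ISAAC*, 2022.
- Sahin, A., Bian, Y., Buhmann, J. and Krause, A. From sets to multisets: provable variational inference for probabilistic integer submodular models. *ICML*, 2020.
- Soma, T., Kakimura, N., Inaba, K. and Kawarabayashi, K. Optimal budget allocation: theoretical guarantee and efficient algorithm. *ICML*, 2014.
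- Soma, T. and Yoshida, Y. Non-monotone DR-submodular function maximization. *AAAI*, 2017.
- Soma, T. and Yoshida, Y. Maximizing monotone submodular functions over the integer lattice. *Math. Program.*, 2018.
- Vondrák, J. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.
- Zhang, Q., Deng, Z., Chen, Z., Hu, H. and Yang, Y. Stochastic continuous submodular maximization: boosting via non-oblivious function. *ICML*, 2022.
- Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A. Omitted Proofs

### Proof of Proposition 3

The output lies in $P$ because $\varphi(p)\in\mathcal D$ and $\varphi(p)\le p$. By Proposition 1 and (4), $\mathbb E[\hat g^s\mid p^s]=g(p^s)$. Also $\|\hat g^s\|_2^2\le NM^2$.

Projection onto $P$ does not increase the distance to $o\in P$. Hence
$$\|p^{s+1}-o\|_2^2\le\|p^s-o\|_2^2-2\eta\langle\hat g^s,o-p^s\rangle+\eta^2NM^2.$$
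Sum over $s$, use $\|p^1-o\|_2^2\le N$, and take expectations:
$$\frac1T\sum_{s=1}^T\mathbb E\langle g(p^s),o-p^s\rangle\le\frac N{2\eta T}+\frac{\eta NM^2}2=\frac{NM}{\sqrt T}.$$
Averaging (5) over the iterates finishes the proof. ∎

### Proof of Proposition 4

Let $o$ be an optimal solution, assume $\varepsilon<1$, and take $T=\lceil(nN/\varepsilon)^2\rceil$.

**Matroid constraint.** Let $P$ consist of the $u\in\mathcal D$ for which $(u_{i1})_i$ lies in the matroid polytope. It is down-closed and contains $o$. Algorithm 1 gives $y\in P$ with $\mathbb EF(y)\ge\frac49(1-\varepsilon)\mathrm{OPT}$.

Draw independent levels $Y_i$ with $\Pr[Y_i\ge j]=y_{ij}/y_{i1}$, taking $Y_i=0$ if $y_{i1}=0$. Let $Y_I$ agree with $Y$ on the set $I$ and vanish elsewhere. The set function $\psi(I)=\mathbb Ef(Y_I)$ is submodular, and its multilinear extension at $(y_{i1})_i$ equals $F(y)$.

We use randomized pipage rounding (Calinescu et al., 2011; Vondrák, 2013). Given a point of a matroid polytope, it returns in polynomial time a random independent set. For every submodular function, monotone or not, the expected value of this set is at least the multilinear extension at that point. Apply it to obtain $I$, independently of $Y$, and output $Y_I$. The expected value is at least $F(y)$.

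**Knapsack constraints.** Put $h=\lceil16d^3/\varepsilon^4\rceil$. If $n\le h$, enumerate all solutions. Otherwise proceed as follows.

*Guessing.* For each $l$, let $J_l$ consist of $h$ variables with the largest costs $c_{li}(o_i)$. Let $\theta_l$ be the smallest of these $h$ costs. Put
$$J=\bigcup_lJ_l,\qquad B_l=1-\sum_{i\in J}c_{li}(o_i)\ge0.$$
There are at most $(nk)^{dh}$ choices for the sets $J_l$ and the values of $o$ on $J$. We try all choices that have $B_l\ge0$ for every $l$, and keep the best feasible output. It suffices to analyze the correct choice.

For $i\in J$, keep only the levels up to $o_i$. For $i\notin J$, keep only the levels $j$ with $c_{li}(j)\le\theta_l$ for every $l$. This smaller box contains $o$. On it, define $P$ by
$$\sum_{i\notin J}\sum_j\big(c_{li}(j)-c_{li}(j-1)\big)u_{ij}\le B_l\qquad(l=1,\dots,d).$$
The left side is the expected cost outside $J$. The polytope is down-closed and contains $o$, so Algorithm 1 returns $y\in P$ with $\mathbb EF(y)\ge\frac49(1-\varepsilon)\mathrm{OPT}$.

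*Sampling.* Condition on $y$. Draw a vector from $y$ and erase each variable, that is, set it to zero, independently with probability $\varepsilon$. Call the result $X$. Output $X$ if it is feasible and $0$ otherwise. Since $X\sim(1-\varepsilon)y$, concavity along the ray through $y$ and $F(0)\ge0$ give
$$\mathbb Ef(X)\ge(1-\varepsilon)F(y).$$

*Infeasibility is rare.* Let $Q_l\sim\mathrm{Bin}(h,\varepsilon)$ count the erasures in $J_l$, and put
$$V_l=\sum_{i\notin J}c_{li}(X_i)-\theta_lQ_l.$$
Then $c_l(X)\le1-B_l+V_l$. By independence,
$$\mathbb EV_l\le B_l-\varepsilon(B_l+h\theta_l),\qquad\mathrm{Var}\,V_l\le\theta_l(B_l+h\theta_l).$$
If $\theta_l=0$, then $V_l=0$ and constraint $l$ holds. Otherwise Chebyshev's inequality gives
$$\Pr[c_l(X)>1]\le\frac{\theta_l}{\varepsilon^2(B_l+h\theta_l)}\le\frac1{\varepsilon^2h}.$$
So $X$ is infeasible with probability at most $d/(\varepsilon^2h)$.

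*Infeasible outcomes carry little value.* Split $X$ into its single non-zero variables, each of which is feasible. Merge two pieces whenever their sum is feasible. When no merge is possible, at most one piece has total cost $\sum_lc_l$ at most $1/2$. Hence there are at most $1+2\sum_lc_l(X)$ pieces. By (1),
$$f(X)\le\Big(1+2\sum_lc_l(X)\Big)\mathrm{OPT},$$
and this also holds for $X=0$.

Each $c_l(X)$ is a sum of independent $[0,1]$-valued variables and has mean at most 1. Its second moment is therefore at most 2, and
$$\big(\mathbb Ef(X)^2\big)^{1/2}\le(1+2\sqrt2\,d)\,\mathrm{OPT}\le4d\,\mathrm{OPT}.$$
By Cauchy–Schwarz,
$$\mathbb E\big[f(X)\,\mathbf 1[X\text{ infeasible}]\big]\le4d\sqrt{\frac d{\varepsilon^2h}}\ \mathrm{OPT}\le\varepsilon\,\mathrm{OPT}.$$

The output thus has expected value at least
$$\Big(\frac49(1-\varepsilon)^2-\varepsilon\Big)\mathrm{OPT}\ge\Big(\frac49-2\varepsilon\Big)\mathrm{OPT}.$$
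Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎

### Proof of Proposition 7

The polynomial $\Phi$ is quadratic, and its Hessian is entrywise non-positive. The same holds for $\Phi\circ S$, because $S$ has non-negative entries.

Since $\Phi$ is invariant under cyclic shifts of $h$, the gradient $\nabla\Phi(S\sigma)$ is constant on each of the three blocks. It is therefore orthogonal to $w:=\sigma-S\sigma$. Consequently
$$\Phi(\sigma)=\Phi(S\sigma)+Q(w)$$
for a quadratic form $Q$.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,-2]$ and 1 on $[-1,\infty)$. For $\delta\in(0,1]$, let $\chi(w)=\chi_0(\delta\ln\|w\|_2)$, with $\chi(0)=0$. Then $\chi$ is smooth. It vanishes for $\|w\|_2\le\rho:=\exp(-2/\delta)$ and equals 1 for $\|w\|_2\ge1/2$. Its derivatives satisfy
$$\|\nabla\chi(w)\|=O(\delta/\|w\|_2),\qquad\|\nabla^2\chi(w)\|=O(\delta/\|w\|_2^2).$$

Define
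$$\widehat\Phi(\sigma)=\Phi(S\sigma)+\chi(w)Q(w)+R(\sigma),\qquad R(\sigma)=\frac1m-\frac{\langle\mathbf 1,\sigma\rangle^2}{9m^3}.$$
On $[0,1]^{3m}$ we have $0\le R\le1/m$ and $R(\sigma)=R(S\sigma)$. Also
$$\widehat\Phi=(1-\chi)\,\Phi\circ S+\chi\,\Phi+R.$$
Both $\Phi$ and $\Phi\circ S$ are non-negative on the part of the cube where $b\le a$. Properties 1–3 follow.

It remains to check the Hessian. We have $|Q(w)|=O_m(\|w\|_2^2)$ and $\|\nabla Q(w)\|=O_m(\|w\|_2)$. Every term of the product rule that contains a derivative of $\chi$ is therefore $O_m(\delta)$. Entrywise and uniformly in $\sigma$,
$$\nabla^2\widehat\Phi=(1-\chi)\nabla^2(\Phi\circ S)+\chi\nabla^2\Phi-\frac2{9m^3}\mathbf 1\mathbf 1^{\top}+O_m(\delta).$$
The first two terms are non-positive. For $\delta$ small enough in terms of $m$, the third term dominates the error. ∎
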